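# The price of unknown signs in linear regression with quantized data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When both the predictors and the measurements of a linear model are quantized, the parameters compatible with the data form a non-convex set. This set reduces to a polyhedron if the signs of the $n$ parameters are known; otherwise, it consists of up to $2^n$ polyhedra. In this paper, we determine how much accuracy a polynomial-time method must give up when the signs are unknown. With $m$ measurements, it suffices to enlarge the quantization error bounds by the factor $(1+\varepsilon)\sqrt{\pi\ln m}$. The factor $(1-\varepsilon)\sqrt{\pi\ln m}$ does not suffice, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$. Under the same assumption, the ratio $2\ln m$ of Nemirovski, Roos and Terlaky for quadratic maximization over a symmetric polytope is asymptotically optimal.

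## I. Introduction

Set-membership estimation aims at describing all the models that agree with the observations and with given bounds on the errors. It is well suited to quantized data, since rounding errors have a known size, while their distribution is often unknown.

A basic instance is the linear model $y=Ax$, $A\in\mathbb R^{m,n}$, in which both $A$ and $y$ are quantized. The feasible parameters are described by the inequalities of Oettli and Prager [2], studied in system identification by Cerone [3]. These inequalities are linear in each orthant. On this basis, Cerone, Fosson and Regruto [1] compute the feasible vector of smallest $\ell_1$-norm by linear programming (LP), provided that the signs of $x$ are known. For unknown signs, they observe that $2^n$ LPs suffice, and leave this case to future work.

Exact computations with unknown signs are NP-hard in general [6], [7], [8], which has motivated the use of convex relaxations [9]. However, NP-hardness does not say how conservative a relaxation has to be.

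Partial answers come from a related question, namely the maximization of a norm over $m$ symmetric slabs. Semidefinite programming (SDP) achieves the ratio $O(\sqrt{\log m})$ [10], [11], [12]. In the opposite direction, constant ratios are NP-hard for the radii of polytopes [13]. To the best of our knowledge, the strongest lower bound in terms of $m$ is that of Varadarajan, Venkatesh, Ye and Zhang [14]. They exclude the ratio $(\log m)^{c}$ for the width of a point set, for some unspecified $c>0$, unless NP has quasi-polynomial algorithms. Optimal constants are known for problems involving a fixed finite $\ell_p$-norm [15], [16].

Our purpose is to close this gap. We measure conservatism by the factor $\lambda$ by which the error bounds must be enlarged, and we prove that the computational threshold is
$$\lambda=(1+o(1))\sqrt{\pi\ln m}.$$
In other words, unknown signs cost $\frac12\log_2(\pi\ln m)+o(1)$ bits of precision in the worst case.

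The algorithm builds on the rounding methods of [10], [11]. The main contribution is the lower bound. From [15], [16] we take the idea of encoding a label cover instance in a linear subspace, and of separating coordinate vectors from spread vectors by the central limit theorem. We add two ingredients. The first is a family of constraints that, on a $J$-fold product of the instance, makes all entries exponentially small in $J$. The second is a deterministic family of sign vectors that attains the Gaussian constant.

The remaining sections proceed as follows. Section II gives the problem and the complexity assumption. Section III presents the algorithm, and Section IV proves the lower bounds. Section V derives thresholds for three related problems, and Section VI concludes.

## II. Problem statement

Let $Q\in\mathbb R^{m,n}$ and $q\in\mathbb R^m$ be the quantized versions of $A$ and $y$. The entries of $Q-A$ and $q-y$ are bounded in absolute value by $\Delta_A>0$ and $\Delta_y>0$, respectively. All inputs are rational, and $Q_i$ is the $i$-th row of $Q$. We set
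$$\rho(x):=\|Qx-q\|_\infty,\qquad \beta(x):=\Delta_A\|x\|_1+\Delta_y,$$
$$\mathcal D_\lambda:=\{x\in\mathbb R^n:\ \rho(x)\le\lambda\beta(x)\}.$$
Admissible errors can shift each component of $Qx-q$, independently, by any amount in $[-\beta(x),\beta(x)]$. Hence $\mathcal D_1$ is the feasible parameter set, and $\mathcal D_\lambda$ is the feasible parameter set for the bounds $\lambda\Delta_A$ and $\lambda\Delta_y$.

**Problem 1.** Given $Q,q,\Delta_A,\Delta_y$ and $\lambda\ge1$, either correctly declare that $\mathcal D_1=\emptyset$, or return

(i) a vector $\hat x\in\mathcal D_\lambda$ such that $\|\hat x\|_1\le\|x\|_1$ for all $x\in\mathcal D_1$, and

(ii) a polyhedron $\mathcal P$ such that $\mathcal D_1\subseteq\mathcal P\subseteq\operatorname{conv}\mathcal D_\lambda$.

For $\lambda=1$, task (i) is the problem of [1] without the sign assumption. Task (ii) yields, by LP, guaranteed intervals for the parameters, contained in the exact intervals for the enlarged bounds. If $x$ is restricted to a known orthant, LP solves both tasks with $\lambda=1$.

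The sharp lower bound uses the same hypothesis as Feige's threshold for set cover [18].

**Assumption 1.** $\mathrm{NP}\not\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$.

Throughout the paper, $\log$ is in base 2, and expectations over finite sets are uniform.

## III. A semidefinite programming approach

**Theorem 1.** For every $\varepsilon>0$, a deterministic polynomial-time algorithm solves Problem 1 with $\lambda=(1+\varepsilon)\sqrt{\pi\ln m}$, for all $m\ge m_0(\varepsilon)$.

We start by computing a minimizer $x_0$ of the LP
$$t_0:=\min_x\ \max\{\rho(x),\beta(x)\}.\tag{1}$$
Every $x\in\mathcal D_1$ has $\beta(x)\ge t_0$. Therefore, any $\hat x\in\mathcal D_\lambda$ with $\beta(\hat x)\le t_0$ solves task (i). The next two results cover the two situations that the algorithm will meet.

**Result 1.** Given $h\ne0$ with $\|Qh\|_\infty\le\Gamma\Delta_A\|h\|_1$, Problem 1 can be solved in polynomial time with $\lambda=1+\Gamma$.

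*Proof.* Scale $h$ so that $\Delta_A\|h\|_1=t_0$. One of the vectors $x_0\pm h$ has $\ell_1$-norm at least $\|h\|_1$, while $\beta(x_0)\le t_0$. Thus some $\hat x=x_0+sh$ with $|s|\le1$ has $\beta(\hat x)=t_0$. Moreover, $\rho(\hat x)\le t_0+\Gamma t_0$.

For any $x$, both $x+sh$ and $x-sh$ belong to $\mathcal D_{1+\Gamma}$ when $s$ is large. Hence we can take $\mathcal P=\mathbb R^n$. ∎

**Remark 1.** If $m<n$, a kernel vector gives $\Gamma=0$. In the compressed setting of [1], the single LP (1) therefore replaces the $2^n$ LPs exactly. The constraint defining $\mathcal D_1$ also appears in the matrix uncertainty selector [4], and a closely related LP reformulation is used in [5]. The computational difficulty arises when $Q$ has full column rank, as is usual in system identification.

**Result 2.** Let $0<\delta<1$, and suppose that
$$\Delta_A\|h\|_1\le(1-\delta)\|Qh\|_\infty\quad\text{for all }h.\tag{2}$$
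Given $x_1\in\mathcal D_{1/\delta}$, Problem 1 can be solved in polynomial time with $\lambda=9/\delta^2$.

*Proof.* Let $\beta_1:=\beta(x_1)$. If $\beta_1\le t_0$, take $\hat x=x_1$. Otherwise, take $\hat x=(1-s)x_0+sx_1$, with $s\in[0,1]$ such that $\beta(\hat x)=t_0$. The triangle inequality gives $s\beta_1\le\beta(\hat x)+\beta(x_0)\le2t_0$, so that
$$\rho(\hat x)\le t_0+s\beta_1/\delta\le(1+2/\delta)t_0 .$$

Now let $\mathcal P:=\{x:\rho(x)\le\beta_1/\delta^2\}$. For $x\in\mathcal D_1$, inequality (2) yields
$$\rho(x)\le\beta_1+\Delta_A\|x-x_1\|_1\le\beta_1+(1-\delta)\big(\rho(x)+\beta_1/\delta\big),$$
which rearranges to $x\in\mathcal P$.

Conversely, let $x\in\mathcal P$. If $\beta(x)\ge\beta_1/3$, then $x\in\mathcal D_\lambda$. Otherwise, $x':=2x-x_1$ satisfies
$$\beta(x')\ge\beta_1-2\beta(x)\ge\beta_1/3,\qquad \rho(x')\le2\rho(x)+\rho(x_1)\le3\beta_1/\delta^2.$$
Then $x$ is the midpoint of $x',x_1\in\mathcal D_\lambda$. ∎

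To decide which result applies, we use a standard relaxation. For $B$ of full column rank and positive weights $d$, let
$$\sigma(B,d):=\max\Big\{\sum_jd_j\sqrt{Z_{jj}}:\ Z\succeq0,\ B_iZB_i^T\le1\ \text{for all } i\Big\},\tag{3}$$
where $\succeq$ is the semidefinite order. Rank-one choices of $Z$ show that
$$\sum_jd_j|z_j|\le\sigma(B,d)\,\|Bz\|_\infty\quad\text{for all }z.\tag{4}$$
The objective is concave, and the feasible set lies between two explicit balls whose radii have polynomial bit size. The ellipsoid method [19] therefore finds, in polynomial time, a rational feasible point whose value is within any prescribed tolerance of the optimum.

**Result 3.** Fix $0<\delta<1/10$, and let $m$ be large enough. Given a rational $X\succeq0$, $X\neq0$, with $Q_iXQ_i^T\le1$ for all $i$, one can compute in deterministic polynomial time a vector $h$ such that
$$\|Qh\|_\infty\le(1+\delta)\sqrt{2\ln m},\qquad \|h\|_1\ge\big(\sqrt{2/\pi}-4\delta\big)\sum_j\sqrt{X_{jj}}.$$

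*Proof.* By approximating the square roots in an $LDL^T$ factorization, we obtain a rational $U$ with $(1-\delta)^2X\preceq UU^T\preceq X$. Repeat each column $\tau^2$ times and divide by $\tau$. This preserves $UU^T$, and each row $U_j$ now satisfies $\|U_j\|_\infty\le\|U_j\|_2/\tau$.

Let $h=U\xi$, where $\xi$ has independent uniform signs, and disregard the zero rows of $U$. By the Berry–Esseen theorem, we can choose constants $K$ and $\tau$, depending only on $\delta$, such that
$$\mathbb E\min\{|h_j|/\|U_j\|_2,\ K\}\ge\sqrt{2/\pi}-\delta .$$
With $\theta:=\lceil\sqrt{2\ln(2mK/\delta)}\rceil$, Hoeffding's inequality gives $\mathbb E(|Q_ih|-\theta)_+\le\delta/(mK)$. Consequently,
$$\Phi:=\frac{\sum_j\min\{|h_j|,K\|U_j\|_2\}}{\sum_j\|U_j\|_2}-K\sum_i(|Q_ih|-\theta)_+$$
has mean at least $\sqrt{2/\pi}-2\delta$.

Each term of $\Phi$ is a Lipschitz function of one linear form in $\xi$, with coefficients in $[-1,1]$. Its conditional expectations can be computed to inverse-polynomial accuracy, by rounding the coefficients to a grid of inverse-polynomial mesh and convolving. Fixing the signs one at a time, we find $\xi$ with $\Phi\ge\sqrt{2/\pi}-3\delta>0$. This gives the bound on $\|h\|_1$. Since the fraction in $\Phi$ is at most $K$, it also gives $\|Qh\|_\infty\le\theta+1$. ∎

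*Proof of Theorem 1.* Fix a small rational $\delta>0$. If $Q$ has a non-trivial kernel, we apply Result 1. Otherwise, we solve (3) for $(Q,\Delta_A\mathbf 1)$ within $\delta$. If the value found is at least $1-3\delta$, then Result 3 supplies the vector required by Result 1, with
$$\Gamma=\frac{(1+\delta)\sqrt{2\ln m}}{(\sqrt{2/\pi}-4\delta)(1-3\delta)} .$$

In the remaining case, $\sigma(Q,\Delta_A\mathbf 1)\le1-2\delta$, so (2) holds by (4). To apply Result 2, we need $x_1$. If $Qx=q$ has a solution, we take it. If not, $B=[Q,\,-q]$ has full column rank, and we solve (3) within $\delta$ for $B$ and $d=(\Delta_A,\dots,\Delta_A,\Delta_y)$, obtaining $Z$.

If the value of $Z$ is below $1-\delta$, then $\sigma(B,d)<1$, and (4) shows that $\mathcal D_1=\emptyset$. Otherwise, let $\zeta:=\sqrt{Z_{n+1,n+1}}$. We have $\zeta>0$, because $\zeta=0$ would bound the value of $Z$ by $1-2\delta$. Taking the Schur complement, we write
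$$Z=\zeta^2\begin{pmatrix}x_1\\1\end{pmatrix}\begin{pmatrix}x_1\\1\end{pmatrix}^{T}+\begin{pmatrix}X&0\\0&0\end{pmatrix},\qquad X\succeq0 .$$
The constraints imply $\zeta\rho(x_1)\le1$ and $Q_iXQ_i^T\le1$. By subadditivity of the square root,
$$1-\delta\le\zeta\beta(x_1)+\Delta_A\sum_j\sqrt{X_{jj}}\le\zeta\beta(x_1)+1-2\delta .$$
Thus $x_1\in\mathcal D_{1/\delta}$.

Finally, for $\delta$ small and $m$ large, both $1+\Gamma$ and $9/\delta^2$ are at most $(1+\varepsilon)\sqrt{\pi\ln m}$. ∎

## IV. Analysis of hardness

We now prove that neither task of Problem 1 admits a better constant. This holds even for the ordinary quantizer that rounds to a nearest integer.

**Theorem 2.** Fix $\varepsilon\in(0,1)$, and let $\lambda=(1-\varepsilon)\sqrt{\pi\ln m}$. Consider integer data $Q,q$ with $\Delta_A=\Delta_y=1/2$. Under Assumption 1, neither of the following can be done in polynomial time:

(a) distinguishing $\mathcal D_1\ne\emptyset$ from $\mathcal D_\lambda=\emptyset$;

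(b) for $q=0$, distinguishing the case where every coordinate is unbounded on $\mathcal D_1$ from the case where $\mathcal D_\lambda$ is bounded.

The exponent $1/2$ is already optimal if $\mathrm P\ne\mathrm{NP}$.

**Theorem 3.** Fix $\varepsilon\in(0,1/2)$, and let $\lambda=(\ln m)^{1/2-\varepsilon}$. For rational data, it is NP-hard to distinguish $\mathcal D_1\ne\emptyset$ from $\mathcal D_\lambda=\emptyset$.

Both reductions start from *label cover*. An instance consists of a bipartite multigraph $(V,W,E)$, an alphabet $\Sigma$, and a map $p_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e=(v,w)$ if $p_e$ sends the label of $v$ to the label of $w$. The *value* is the largest fraction of edges satisfied by a labeling.

**Result 4** (Moshkovitz and Raz [20], Dinur and Steurer [21])**.** For all constants $c,\gamma>0$, 3SAT reduces in polynomial time to distinguishing value $1$ from value at most $(\log N)^{-c}$. Here $N$ is polynomial in the size of the formula, $|E|\le N$, and $\log|\Sigma|\le(\log N)^\gamma$.

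This statement combines two theorems. The reduction in [20] has soundness $\eta$ and $\log|\Sigma|\le\mathrm{poly}(1/\eta)$. By [21], $k$-fold parallel repetition lowers the value $\eta$ to at most $(4\eta)^{k/4}$. One takes $1/\eta$ to be a small power of $\log N$, and $k$ a large constant. By doubling all the edges, we may assume that $|E|$ is even.

Our first ingredient is a list of sign vectors that every spread vector correlates with, at the Gaussian rate.

**Result 5.** For every $\delta>0$ there are constants $L\ge3$, $r$ and $C$ with the following property. Let $\Lambda$ be a finite set and $G$ a power of two. In time polynomial in $|\Lambda|$ and $L^G$, one can construct two lists in $\{\pm1\}^\Lambda$:

- a list $(s_\omega)_{\omega\in\Omega}$, with $G\le|\Omega|\le(2|\Lambda|+2^{L+1}G)^r$ and $\mathbb E_\omega s_\omega s_\omega^T=I$;
- a list $\mathcal F$ of length $|\Omega|L^G$.

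Every $b\in\mathbb R^\Lambda$ with $|\langle f,b\rangle|\le1$ for all $f\in\mathcal F$ satisfies $\|b\|_2\le1$ and
$$\|b\|_2\le\frac{1+\delta}{\sqrt{2G\ln L}}+C\sqrt G\,\|b\|_\infty,\tag{5}$$
$$\mathbb E_\omega|\langle s_\omega,b\rangle|\le\frac{1+\delta}{\sqrt{\pi G\ln L}}+C\sqrt G\,\|b\|_\infty.\tag{6}$$

*Proof.* Choose $L$ so large that the expected maximum of $L$ independent standard Gaussians exceeds $\sqrt{2\ln L/(1+\delta)}$.

Assign to each $a\in\Lambda$ a uniform element
$$\big(g(a),s^1(a),\dots,s^L(a)\big)\in\{1,\dots,G\}\times\{\pm1\}^L,$$
so that these elements are $r$-wise independent, with $r\ge2$ chosen below. To do so, evaluate a random polynomial of degree less than $r$ over the smallest field of characteristic two with at least $\max\{|\Lambda|,2^LG\}$ elements. Let $\Omega$ be the set of these polynomials, and let $s_\omega:=s^1$.

For each $\omega$ and each $(l_1,\dots,l_G)\in\{1,\dots,L\}^G$, put in $\mathcal F$ the vector
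$$f(a)=s^{l_{g(a)}}(a).$$
Pairwise independence gives $\mathbb E s_\omega s_\omega^T=I$. Since $s_\omega\in\mathcal F$, the hypothesis on $b$ implies $\|b\|_2^2=\mathbb E\langle s_\omega,b\rangle^2\le1$.

Suppose that $b\neq0$. Let $\bar b:=b/\|b\|_2$ and $\kappa:=\sqrt G\|\bar b\|_\infty$. For each $i\le G$, define $Y^i\in\mathbb R^L$ by
$$Y^i_l:=\sqrt G\sum_{a:\,g(a)=i}\bar b(a)s^l(a).$$
Under full independence, $Y^i$ is a sum of independent centered vectors, with entries bounded by $\kappa$ and total covariance $I_L$. Its cumulants of each order $k\ge3$ are then $O_k(\kappa^{k-2})$. Under $r$-wise independence, the moments up to order $r$ are the same.

Along any sequence of examples with $r\to\infty$ and $\kappa\to0$, all the moments of $Y^i$ thus converge to the standard Gaussian ones. This implies convergence in distribution and, as the second moments are bounded, convergence of $\mathbb E\max_lY_l^i$. The same argument applies to $\mathbb E|\langle s^1,\bar b\rangle|$. Hence there are $r$ and $\kappa_0>0$, depending only on $\delta$, such that $\kappa\le\kappa_0$ implies
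$$\mathbb E\max_lY_l^i\ge\sqrt{\frac{2\ln L}{1+\delta}},\qquad \mathbb E|\langle s_\omega,\bar b\rangle|\le\sqrt{\frac{2(1+\delta)}{\pi}}.\tag{7}$$

Suppose that $\kappa\le\kappa_0$. The indices $l_i$ can be optimized separately, so that
$$\frac1{\|b\|_2}\ge\max_{f\in\mathcal F}\langle f,\bar b\rangle\ge\frac1{\sqrt G}\sum_{i=1}^G\mathbb E\max_lY^i_l\ge\sqrt{\frac{2G\ln L}{1+\delta}} .$$
Together with (7), this proves (5) and (6). If instead $\kappa>\kappa_0$, then
$$\mathbb E|\langle s_\omega,b\rangle|\le\|b\|_2\le\sqrt G\|b\|_\infty/\kappa_0,$$
and we take $C=1/\kappa_0$. ∎

To use (5) and (6), we need $\|b\|_\infty=o(1/G)$. A large entry of $b$ should reveal a label, but it may be cancelled by other entries when $b$ is projected along an edge. In [15], [16], cancellations are controlled by the smoothness of Khot's product construction [17], which improves only inversely with the number of factors. We also use a product, and add constraints that make the gain exponential.

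Fix $J\ge1$. For $\mathbf e=(e_1,\dots,e_J)\in E^J$, with $e_j=(v_j,w_j)$, and $T\subseteq\{1,\dots,J\}$, let $p_{\mathbf e,T}:\Sigma^J\to\Sigma^J$ apply $p_{e_j}$ to each coordinate $j\in T$ and leave the others unchanged. Given vectors $b_{\mathbf e}\in\mathbb R^{\Sigma^J}$, define
$$b_{\mathbf e,T}(c):=\sum_{a:\ p_{\mathbf e,T}(a)=c}b_{\mathbf e}(a).$$
We call the family $(b_{\mathbf e})$ *consistent* if, for every $T$, including $T=\emptyset$, the vector $b_{\mathbf e,T}$ depends on $\mathbf e$ only through $(w_j)_{j\in T}$ and $(v_j)_{j\notin T}$. These are linear conditions. For $a,a'\in\Sigma^J$, let
$$z_{\mathbf e,a}(a'):=\prod_{j=1}^J\Big(2\cdot\mathbf 1[a'_j=a_j]-\mathbf 1[p_{e_j}(a'_j)=p_{e_j}(a_j)]\Big).$$
Each factor lies in $\{0,\pm1\}$, and so does the product.

**Result 6.** Suppose that the instance has value at most $9^{-J}$. Let $(b_{\mathbf e})$ be consistent, with $\|b_{\mathbf e,T}\|_2\le1$ and $|\langle z_{\mathbf e,a},b_{\mathbf e}\rangle|\le1$ for all $\mathbf e,T,a$. Then
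$$\big(\mathbb E_{\mathbf e}\|b_{\mathbf e}\|_\infty^2\big)^{1/2}\le2^{1-J}.$$

*Proof.* Expanding the product gives
$$\langle z_{\mathbf e,a},b_{\mathbf e}\rangle=\sum_T(-1)^{|T|}2^{J-|T|}\,b_{\mathbf e,T}(p_{\mathbf e,T}(a)).$$
Let $a(\mathbf e)$ be the first maximizer of $|b_{\mathbf e}|$ in a fixed order, and set $R_T(\mathbf e):=b_{\mathbf e,T}(p_{\mathbf e,T}(a(\mathbf e)))$. Isolating the term $T=\emptyset$, we get
$$\|b_{\mathbf e}\|_\infty\le2^{-J}+\sum_{T\ne\emptyset}2^{-|T|}|R_T(\mathbf e)|.\tag{8}$$

We claim that $\mathbb E R_T^2\le9^{-J}$ for every $T\ne\emptyset$. Fix $j\in T$ and all the edges $e_i$ with $i\ne j$, and let $e_j=(v,w)$ vary. By consistency, $a(\mathbf e)$ depends only on $v$, while $b_{\mathbf e,T}$ depends only on $w$.

Label $v$ with the $j$-th coordinate of $a(\mathbf e)$. To label $w$, draw $c\in\Sigma^J$ from a distribution that gives each $c$ probability at least $b_{\mathbf e,T}(c)^2$, and use $c_j$. Such a distribution exists because $\|b_{\mathbf e,T}\|_2\le1$. The edge $e_j$ is satisfied whenever $c=p_{\mathbf e,T}(a(\mathbf e))$, which has probability at least $R_T(\mathbf e)^2$. Thus $\mathbb E_{e_j}R_T^2$ is at most the value of the instance. Averaging over the other edges proves the claim.

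By (8) and Minkowski's inequality,
$$\big(\mathbb E\|b_{\mathbf e}\|^2_\infty\big)^{1/2}\le2^{-J}+(3/2)^J3^{-J}=2^{1-J}.\qquad∎$$

*Proof of Theorem 2.* Fix a small $\delta>0$, and take an instance from Result 4 with $c=7$ and $\gamma=1$. We may assume that $N$ is large. Let $J:=\lceil2\log\log N\rceil$, so that $(\log N)^{-7}\le9^{-J}$. Apply Result 5 with $\Lambda=\Sigma^J$, and with $G$ the smallest power of two that is at least $(2r+3)J\ln N/\delta$. Then
$$|\Omega|\le N^{2rJ},\qquad G\,2^{-J}\to0\quad\text{as }N\to\infty.\tag{9}$$

*Construction.* We use $n=|E|^J|\Omega|$ variables $x_{\mathbf e,\omega}$, and we set $b_{\mathbf e}:=\mathbb E_\omega[x_{\mathbf e,\omega}s_\omega]$. Let $\mathcal V\subseteq\mathbb R^n$ be the subspace on which $(b_{\mathbf e})$ is consistent and $x_{\mathbf e,\omega}=\langle s_\omega,b_{\mathbf e}\rangle$ for all $\mathbf e,\omega$. Let $S$ be the matrix whose rows are all the linear forms
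$$\langle f,b_{\mathbf e,T}\rangle\quad(f\in\mathcal F),\qquad\qquad\langle z_{\mathbf e,a},b_{\mathbf e}\rangle\quad(a\in\Sigma^J).$$
Let $\Pi$ be the orthogonal projector onto $\mathcal V$, which is rational, and define
$$M:=\begin{pmatrix}S\\ \Theta(I-\Pi)\end{pmatrix}\in\mathbb R^{m,n}.\tag{10}$$
Here $\Theta$ is an integer that clears the denominators of $\Pi$ and exceeds $mn(1+\max_i\|S_i\|_1)$. With this choice,
$$\|Mx\|_\infty\le1\quad\Longrightarrow\quad\|x-\Pi x\|_1\le\tfrac1m,\qquad\|S\Pi x\|_\infty\le1+\tfrac1m.\tag{11}$$
The number of rows satisfies
$$L^G\le m=|E|^J\big(2^J|\Omega|L^G+|\Sigma|^J+|\Omega|\big)\le N^{(2r+3)J}L^G.$$
In particular, $\ln m\le(1+\delta)G\ln L$, and the construction takes time $N^{O(\log\log N)}$.

*Satisfiable instances.* Given a labeling that satisfies every edge, let $b_{\mathbf e}$ be the coordinate vector indexed by the labels of $v_1,\dots,v_J$. Set $x_{\mathbf e,\omega}=\langle s_\omega,b_{\mathbf e}\rangle$, which agrees with the definition of $b_{\mathbf e}$ since $\mathbb Es_\omega s_\omega^T=I$. The family is consistent, and every $b_{\mathbf e,T}$ is a coordinate vector. Therefore,
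$$\text{some }x\in\{\pm1\}^n\text{ satisfies }\|Mx\|_\infty\le1.\tag{12}$$

*Instances of small value.* Let $x\in\mathcal V$ with $\|Sx\|_\infty\le1$. Result 5 gives $\|b_{\mathbf e,T}\|_2\le1$, so Result 6 applies. By (6) and (9),
$$\frac{\|x\|_1}{n}=\mathbb E_{\mathbf e,\omega}|\langle s_\omega,b_{\mathbf e}\rangle|\le\frac{1+\delta}{\sqrt{\pi G\ln L}}+C\sqrt G\,2^{1-J}\le\frac{1+2\delta}{\sqrt{\pi G\ln L}} .$$
Likewise, (5) and Minkowski's inequality give
$$\frac{\|x\|_2}{\sqrt n}=\big(\mathbb E_{\mathbf e}\|b_{\mathbf e}\|_2^2\big)^{1/2}\le\frac{1+2\delta}{\sqrt{2G\ln L}}.$$
Using (11) and the bound on $\ln m$, with $\delta$ small enough, we conclude that for every $x\in\mathbb R^n$,
$$\frac{\|x\|_1}{n}\le\frac{1+\varepsilon}{\sqrt{\pi\ln m}}\|Mx\|_\infty,\qquad\frac{\|x\|_2}{\sqrt n}\le\frac{1+\varepsilon}{\sqrt{2\ln m}}\|Mx\|_\infty.\tag{13}$$

*Quantized data.* The entries of $M$ are multiples of $1/|\Omega|$, and $|E|$ is even. Hence $B:=\frac n2M$ is an integer matrix. In case (12), a sign vector satisfies $\|Bx\|_\infty\le\frac12\|x\|_1$. In case (13), every $x$ satisfies $\|Bx\|_\infty\ge\frac{\lambda'}2\|x\|_1$, where $\lambda':=\sqrt{\pi\ln m}/(1+\varepsilon)>\lambda$.

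For (a), write $B=[Q,\,-q]$, so that $\rho(x)=\|B(x,1)\|_\infty$ and $\beta(x)=\frac12\|(x,1)\|_1$. In the first case, a global change of sign makes the last entry of the sign vector equal to $1$, and so $\mathcal D_1\ne\emptyset$. In the second case, $\mathcal D_\lambda=\emptyset$.

For (b), take $Q=B$ and $q=0$. In the first case, $\mathcal D_1$ contains the line spanned by the sign vector. In the second case, $(\lambda'-\lambda)\|x\|_1\le\lambda$ on $\mathcal D_\lambda$.

A polynomial-time algorithm for (a) or (b) would thus decide 3SAT in time $N^{O(\log\log N)}$. ∎

The $J$-fold product is what makes this reduction super-polynomial. We now replace it with random walks, at a small cost in the exponent.

*Proof of Theorem 3.* Take an instance from Result 4 with $c=3$ and $\gamma=\varepsilon/2$. Let
$$t:=\lfloor(\log N)^{1-\gamma}\rfloor,\qquad u:=\lceil\log(2t^2|\Sigma|)\rceil=O((\log N)^\gamma).$$
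Apply Result 5 with $\delta=1$, $\Lambda=\Sigma$, and $G$ a power of two in $[t/u,2t/u]$.

We consider vectors $b_v\in\mathbb R^\Sigma$, $v\in V$, such that for $e=(v,w)$ the vector $b_w(c):=\sum_{a:p_e(a)=c}b_v(a)$ depends only on $w$. They parametrize a subspace $\mathcal V$, with $n_0:=|E||\Omega|$ main coordinates $x_{e,\omega}=\langle s_\omega,b_w\rangle$ and auxiliary coordinates $x_{v,a}=b_v(a)/(|V||\Sigma|)$.

Let $E_v$ be the set of edges at $v$. On the vertex set $E_v$, construct a regular multigraph of degree $t^{O(1)}$ whose non-trivial normalized eigenvalues have modulus at most $1/(4t)$. A power of a constant-degree expander suffices. We use the standard hitting bound [22, Section 3]: a stationary walk lies in a set of density $\mu$ at $u$ prescribed times with probability at most $(\mu+1/(4t))^{u-1}$.

The rows of $S$ are of three kinds:

- the forms $\langle f,b_w\rangle$, for $f\in\mathcal F$;
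- the forms $b_v(a)$;
- the forms $\langle z,b_v\rangle$, where $z(a)=\frac1u\sum_{i=1}^t\tau_i\mathbf 1[p_{e_i}(a)=c_i]$ for some walk $(e_1,\dots,e_t)$ on $E_v$, labels $c_i$ and signs $\tau_i$, provided that $\|z\|_\infty\le1$.

Since $L^G$, $t^{O(t)}$ and $(2|\Sigma|)^t$ are polynomial in $N$, so is the size of $S$. In a satisfiable instance, coordinate vectors give $x\in\mathcal V$ with $\|Sx\|_\infty\le1$ and all the main coordinates equal to $\pm1$.

Now let the value be at most $(\log N)^{-3}$, and let $x\in\mathcal V$ with $\|Sx\|_\infty\le1$. Label each $w$ with a maximizer $c(w)$ of $|b_w|$. Call $e=(v,w)$ an *$a$-edge* if $p_e(a)=c(w)$, and let $\eta_v$ be the largest fraction of $a$-edges in $E_v$, over all $a$.

Draw $v$ with probability proportional to its degree, and then a stationary walk $(e_1,\dots,e_t)$ on $E_v$. Each $e_i=(v,w_i)$ is uniform on $E$. The mean of $\eta_v$ is at most the value of the instance, so $\eta_v>1/(4t)$ has probability at most $1/t$. For any other $v$, the probability that the walk has at least $u$ visits to $a$-edges, for some $a$, is at most
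$$|\Sigma|\,t^u(2t)^{1-u}\le1/t.$$
Outside these two events, the choice $c_i=c(w_i)$, with $\tau_i$ the sign of $b_{w_i}(c_i)$, defines a row of $S$. This row gives $\sum_i\|b_{w_i}\|_\infty\le u$. Since $\|b_w\|_\infty\le1$ always holds, we obtain
$$\mathbb E_e\|b_w\|_\infty\le(u+2)/t.$$
The auxiliary coordinates contribute at most $1$ to $\|x\|_1$, and $n_0\ge G$. By (6),
$$\|x\|_1/n_0=O\big(\sqrt{u/t}\big)=O\big((\log N)^{\gamma-1/2}\big).$$

Finally, form $M$ as in (10), with a main coordinate in the last position. Set $[Q,\,-q]=M$ and $\Delta_A=\Delta_y=1/n_0$. Satisfiable instances have $\mathcal D_1\ne\emptyset$. By (11), instances of small value have $\mathcal D_\lambda=\emptyset$ whenever $\lambda=o((\log N)^{1/2-\gamma})$ and $N$ is large. Since $\ln m=O(\log N)$, this includes $\lambda=(\ln m)^{1/2-\varepsilon}$. ∎

## V. Consequences for related problems

The alternative between (12) and (13) also determines the approximability of three classical quantities. We say that a quantity has *threshold* $\psi(m)$ if, for every $\varepsilon>0$ and large $m$, it can be approximated in polynomial time within the factor $(1+\varepsilon)\psi(m)$, but not within $(1-\varepsilon)\psi(m)$.

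**Theorem 4.** Let $M\in\mathbb Q^{m,n}$ have full column rank. Under Assumption 1:

1. the entrywise $\ell_\infty$-distance from $M$ to a matrix of smaller rank has threshold $\sqrt{\pi\ln m}$;
2. the value $\max\{\|x\|_2^2:\|Mx\|_\infty\le1\}$ has threshold $2\ln m$;
3. the width of the point set $\{\pm M_1,\dots,\pm M_m\}$ has threshold $\sqrt{2\ln m}$.

*Proof.* The first quantity equals $\min_{x\neq0}\|Mx\|_\infty/\|x\|_1$. The third equals $2\min_{x\neq0}\|Mx\|_\infty/\|x\|_2$, that is, $2$ divided by the square root of the second. The lower bounds then follow from (12) and (13). The matrix (10) has full column rank, since its rows include the forms $\langle s_\omega,b_{\mathbf e}\rangle$, which are the coordinates on $\mathcal V$.

The first upper bound follows from (3), (4) and Result 3. The other two follow from [11], where the SDP relaxation with $m$ rank-one constraints is proved to be tight within the factor $2\ln(2m)$. ∎

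**Remark 2.** The first quantity is the optimal value of total least squares in the Chebyshev norm [8]. The third statement raises the lower bound $(\log m)^c$ of [14] to $\Omega(\sqrt{\log m})$, which matches the known algorithms for the width of arbitrary point sets.

## VI. Conclusions

In this paper, we have studied regression from quantized predictors and measurements without information on the signs of the parameters. In the compressed case, one LP gives the exact $\ell_1$-minimizer. In general, two SDPs and one LP give an estimate and guaranteed parameter bounds, at the cost of enlarging the error bounds by $(1+\varepsilon)\sqrt{\pi\ln m}$. No polynomial-time method has a better constant under Assumption 1, and none has a better exponent unless $\mathrm P=\mathrm{NP}$. Whether the sharp constant follows from $\mathrm P\neq\mathrm{NP}$ alone remains open.
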